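# Global feedback linearization of non-affine systems with singular Jacobian: a necessary and sufficient degree condition

Claude

*Autonomous unpublished manuscript*

**Abstract**: Feedback linearization of a non-affine plant leads to an implicit equation $v(x,u)=z$, whose usual dynamic solvers need a nonsingular Jacobian. We replace this requirement by a necessary and sufficient condition. The plants considered are smooth, square and in global normal form, with input-to-state stable internal dynamics and with $v$ proper in $u$. If the Brouwer degree of $v(x,\cdot)$ is $\pm1$, a smooth inverse-free law reproduces the prescribed linear error dynamics to any given positive accuracy. It does so from every initial state, under any constant matched disturbance, for all references obeying a given bound on their values and derivatives. For any other degree, no locally Lipschitz time-invariant controller with state in $\mathbb R^N$ and a dissipative closed loop can bound the asymptotic output independently of the disturbance. For frozen parameters in a bounded set, degree $\pm1$ also gives exact solvers that tolerate vanishing perturbations, provided that the Jacobian loses at most one rank and the solution sets are finite. A Hopf invariant shows that finiteness cannot be dropped when there are two or more inputs.

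## 1 Introduction

Feedback linearization assigns the highest output derivatives of a plant by solving an equation $v(x,u)=z$ for the input [1]. For non-affine plants the equation is implicit. Zhang, Liao, Chen and He [2] solve it by a differential equation for $u$, derived from the Lyapunov function $\frac12|v-z|^2$. They obtain an inverse-free version for set-point control, and add integral action for aircraft guidance. Their theorems assume that $\partial v/\partial u$ is nonsingular and that $u$ starts near a solution.

Other dynamic inversion methods also follow a regular branch of solutions [3][4]. Such a branch can end at a fold, as it does at aerodynamic stall, and $|v-z|^2$ then has local minima that solve nothing. Several methods allow singularities. The global Newton method [5] crosses them, but needs suitable starting points. A recent continuation controller [6] crosses isolated singularities of affine plants under a transversality condition. Funnel control [7] replaces invertibility by a directional high-gain property. These results give sufficient conditions. On the side of necessity there are Coron's homological condition [8] and its refinements [9], which concern local stabilization, and added integrators are known to enlarge the stabilizable class [10]. To our knowledge, it has not been determined which implicit control equations can be solved dynamically and globally.

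This paper answers the question for square plants in global normal form with a proper input map and input-to-state stable internal dynamics. Linearization to arbitrary positive accuracy is possible if and only if the degree of the input map is $\pm1$ (Theorem 1). No condition is placed on the singularities. The inverse-free architecture of [2] is sufficient, once $\frac12|v-z|^2$ is replaced by another potential and the gain is allowed to depend on the state.

Several tools are borrowed. The potential comes from the Phillips–Gromov h-principle [11][12], of which [13] gives a related foliated version. The results on exact solution use Wilson's disjoint transversal discs [14], Sturm sequences of Lagrangian subspaces [15], and the deformation of a vector field into the displacement of its flow [16][17].

We first design the controller and prove the degree criterion. We then ask when the residual can be made exactly zero for frozen parameters, and obtain a positive result (Theorem 2) and an obstruction (Theorem 3). Finally, the degree argument is applied to the aircraft model.

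## 2 Feedback linearization for systems with singular Jacobian

### 2.1 Controller design

Consider the plant

$$\dot\xi=A\xi+B\big(v(x,u)+d\big),\qquad \dot\eta=f_0(\eta,\xi),\qquad y=C\xi, \tag{1}$$

where $x=(\xi,\eta)\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $v,f_0$ are smooth. The triple $(A,B,C)$ describes $m$ chains of integrators, so that $y_i^{(\alpha_i)}=v_i+d_i$. The disturbance $d$ is an unknown constant.

**Assumption 1**: $|v(x,u)|\to\infty$ as $|u|\to\infty$, uniformly on bounded sets of $x$.

**Assumption 2**: The system $\dot\eta=f_0(\eta,\xi)$ is input-to-state stable with input $\xi$.

By Assumption 1, the Brouwer degree of $v(x,\cdot)$ is defined and independent of $x$. We denote it by $\deg v$. It is the sum of $\operatorname{sign}\det(\partial v/\partial u)$ over the solutions of $v(x,u)=z$, for any regular value $z$.

For a smooth reference $y_r$, let $\xi_r$ be the corresponding value of $\xi$, and let $r_i=y_{ri}^{(\alpha_i)}$. Call the reference *$\rho$-bounded* if $|\xi_r|,|r|,|\dot r|\le\rho$. With $e=\xi-\xi_r$, set

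$$\dot\iota=Ce,\qquad z=r+Ke+K_0\iota,\qquad A_c=\begin{bmatrix}A+BK&BK_0\\ C&0\end{bmatrix}. \tag{2}$$

Fix gains that make $A_c$ Hurwitz, and constants $c_0,\lambda>0$ with $\|e^{A_ct}\|\le c_0e^{-2\lambda t}$. Then $K_0$ is invertible. Write

$$p=(x,z),\qquad h(p,u)=v(x,u)-z,\qquad \zeta=(e,\ \iota+K_0^{-1}d).$$

The error dynamics are

$$\dot\zeta=A_c\zeta+(Bh,0). \tag{3}$$

The control law will be

$$\dot u=-\kappa(p,u)\,\nabla_uV(p,u), \tag{4}$$

with a positive scalar gain $\kappa$. The main task is to construct $V$.

Let $\Gamma$ be a nonempty compact subset of the open unit ball. A continuous vector field on $\mathbb R^m\setminus\Gamma$ is called *admissible* if it has no zero and equals $u$ near $\{|u|\ge3\}$. A smooth function on $\mathbb R^m\setminus\Gamma$ is *admissible* if it has no critical point and equals $|u|^2/2$ near that set. Functions carry the compact-open $C^1$ topology.

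**Lemma 1** [11][12]: Let a continuous family of admissible fields be parametrized by a closed disc. Suppose that on the boundary it is the gradient of a continuous family of admissible functions. Then these functions extend to a continuous admissible family on the disc, whose gradient is homotopic to the given family through admissible fields, relative to the boundary.

This is the relative parametric h-principle for submersions [12, §7.2]. Its hypothesis is that each component of $\{|u|<3\}\setminus\Gamma$ has an exit to infinity in the manifold $\mathbb R^m\setminus\Gamma$. This holds because each component accumulates on $\Gamma$.

**Lemma 2**: Let Assumption 1 hold and $\deg v=\pm1$. For every $\delta>0$ there are smooth functions $V(p,u)$ and $R(p)>0$, defined for all $p$ and $u$, such that

$$\nabla_uV=0\ \Rightarrow\ |h|<\delta,\qquad\quad V=\frac{|u|^2}{2R(p)^2}\ \text{ for } |u|\ge3R(p). \tag{5}$$

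**Proof**: Reversing the sign of one component of $h$ does not change $|h|$, so we may assume that the degree is $1$. Choose a smooth $R$ such that $|h|\le\delta$ implies $|u|<R(p)$. After rescaling $u$, we may assume $R=1$.

On the unit sphere, $h(p,\cdot)$ is homotopic to $h(0,\cdot)$ through the nonvanishing maps $h(\theta p,\cdot)$. By Hopf's degree theorem it is then homotopic to the identity. Hence there is a continuous field $X(p,u)$ which equals $h$ for $|u|\le1$, has no zero for $|u|\ge1$, and equals $u$ for $|u|\ge2$.

Take a locally finite triangulation of the parameter space so fine that $|h(p,u)-h(p',u)|<\delta/4$ whenever $|u|\le1$ and $p,p'$ lie in one simplex. For a closed simplex $\sigma$, put

$$\Gamma_\sigma=\bigcup_{a\text{ a vertex of }\sigma}\{u:|h(a,u)|\le\delta/2\}.$$

This compact set lies in the open unit ball, and it is nonempty because the degree is nonzero. For $p\in\sigma$, it contains all zeros of $X(p,\cdot)$, and $|h(p,\cdot)|<3\delta/4$ on it. Moreover, $\Gamma_\tau\subset\Gamma_\sigma$ for each face $\tau$ of $\sigma$.

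We construct, by induction on $\dim\sigma$, a family of admissible functions on $\mathbb R^m\setminus\Gamma_\sigma$ parametrized by $p\in\sigma$. Along with it we construct a homotopy of admissible fields from $X$ to its gradient. Over each face, both are to be the restrictions of the objects already chosen.

The field $X$ and those earlier homotopies define admissible fields over the disc $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. Over its boundary they are gradients of admissible functions. Lemma 1 extends the family to $\sigma\times[0,1]$, with such gradients over $\sigma\times\{1\}$. This completes the induction.

We obtain a function $V^0$ on $\{|h|>3\delta/4\}$. It is smooth in $u$, both $V^0$ and $\nabla_uV^0$ are jointly continuous, and $\nabla_uV^0\ne0$. Multiply it by a smooth function of $|h|$ that equals $0$ for $|h|\le0.8\delta$ and $1$ for $|h|\ge0.9\delta$. Extend the product by zero and call it $V^1$.

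It remains to smooth in $p$. By compactness of $\{|u|\le3\}$, every $p_0$ has a neighborhood on which

$$\nabla_uV^1(p_0,u)\cdot\nabla_uV^1(p,u)>0\quad\text{whenever } |h(p,u)|\ge\delta .$$

Take a smooth partition of unity $\beta_j$ subordinate to such neighborhoods, with centers $p_j$. Then $V=\sum_j\beta_j(p)V^1(p_j,u)$ satisfies Eq. (5). □

### 2.2 Tracking performance analysis

A locally Lipschitz family $\dot w=F(p,w)$ on $\mathbb R^N$ is called *dissipative* if its solutions exist for all $t\ge0$ and, for each compact set of parameters, one fixed ball ultimately contains every solution. All equilibria lie in that ball. The following facts are standard.

**Lemma 3** [16][18]: For each member $F(p,\cdot)$ of a dissipative family, the degree on large balls is $(-1)^N$. Every bounded set lies in the interior of a compact smooth domain on whose boundary $F(p,\cdot)$ points strictly inward.

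**Theorem 1**: Under Assumptions 1 and 2, the following statements are equivalent.

(a) $\deg v=\pm1$.

(b) For every $\delta>0$ there are smooth $V$ and $R>0$ satisfying Eq. (5).

(c) For every $\varepsilon,\rho>0$ there are smooth $V$ and $\kappa>0$ with the following properties. For all $d$, all $\rho$-bounded references and all initial values of $(x,\iota,u)$, the solution of Eqs. (1), (2), (4) is bounded on $[0,\infty)$ and satisfies

$$\big|\zeta(t)-e^{A_ct}\zeta(0)\big|\le\varepsilon\big(1+e^{-\lambda t}|\zeta(0)|\big),\qquad t\ge0 . \tag{6}$$

For $y_r=0$, the closed loop is a dissipative family with parameter $d$.

(d) There are a constant $c$ and a locally Lipschitz controller $\dot w=F(x,w,d)$, $u=k(x,w,d)$, with $w\in\mathbb R^N$, such that the closed loop is a dissipative family with parameter $d$, and $\limsup_{t\to\infty}|y|\le c$ for all $d$ and all initial states.

Statement (d) asks very little. The controller may have any order and may know $d$, and $c$ may be large.

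**Proof**: Lemma 2 gives (a)⇒(b). Taking $y_r=0$ gives (c)⇒(d).

*(b)⇒(c).* We have $\dot\xi=\dot e+A\xi_r+Br$ and $\dot z=\dot r+[K\ K_0]\dot\zeta$. By Eq. (3), there are a continuous function $b\ge0$ and a constant $c_1>0$, independent of $d$, $V$ and $\kappa$, such that

$$|\dot p|\le b(x)+c_1(|\zeta|+|h|). \tag{7}$$

Take $\delta\le1/c_1$, and $V,R$ as in Eq. (5). The formula for $V$ at large $u$ shows that $\sup_u|\nabla_p\arctan V|$ is locally bounded in $p$. We can therefore choose a smooth $\varrho(p)>0$ such that $V_s=\varrho\arctan V$ satisfies

$$|V_s|\le\delta,\qquad |\nabla_pV_s|\le\frac{\delta}{1+b(x)} .$$

It suffices to sum a compactly supported partition of unity with small enough positive coefficients.

The product $\nabla_uV_s\cdot\nabla_uV$ is nonnegative, and it is positive on the closed set $\{|h|\ge\delta\}$. Choose a smooth $\kappa\ge R^2$ with $\kappa\,\nabla_uV_s\cdot\nabla_uV\ge2|h|$ on that set. Along any solution,

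$$\dot V_s\le\delta+c_1\delta(|\zeta|+|h|)-2|h|+2\delta ,$$

and hence

$$|h|\le-\dot V_s+3\delta+c_1\delta|\zeta| . \tag{8}$$

Integration by parts gives $-\int_0^te^{-2\lambda(t-s)}\dot V_s\,ds\le3\delta$. Let $E(t)$ denote the left side of Eq. (6). From Eqs. (3) and (8),

$$E(t)\le c_2\delta\Big(1+\int_0^te^{-2\lambda(t-s)}|\zeta(s)|\,ds\Big),$$

where $c_2$ depends only on $c_0,c_1,\lambda$. Put $\phi(t)=1+e^{-\lambda t}|\zeta(0)|$ and $\bar E=\sup_{[0,t]}E/\phi$. Then $|\zeta|\le(c_0+\bar E)\phi$ on $[0,t]$, and $\int_0^te^{-2\lambda(t-s)}\phi(s)\,ds\le\phi(t)/\lambda$. It follows that

$$\bar E\le c_2\delta\big(1+(c_0+\bar E)/\lambda\big).$$

For small $\delta$ this proves Eq. (6) on the maximal interval of existence.

Thus $\xi,\iota,z$ are bounded, and so is $\eta$ by Assumption 2. For $|u|\ge3R(p)$ we have $\dot u=-\kappa u/R^2$, so $|u|$ decreases exponentially there. The solution is therefore bounded and global. Eventually $|\zeta|\le2\varepsilon$, and the same reasoning gives ultimate bounds that depend only on a bound for $d$. This is dissipativity.

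*(d)⇒(a).* Let $q=(x,w)$, and let $G(d,q)$ be the closed-loop field. At a zero of $G$ we have $|\xi|=|y|\le c$. By Assumption 2, there is a constant $c'$ independent of $d$ such that

$$G(d,q)=0\ \Rightarrow\ |x|\le c',\quad v(x,k)=-d . \tag{9}$$

Consider three successive homotopies of maps of $(d,q)$, each with $0\le\theta\le1$:

$$\big(-d,\ G(\theta d,q)\big),\qquad \big((\theta-1)d+\theta v(x,k),\ G\big),\qquad \big(v((1-\theta)x,k),\ G\big).$$

Zeros of the first two have $d=0$ and $G=0$, so they are bounded. At a zero of the third, Eq. (9) and Assumption 1 bound $k$. Then Eq. (9) bounds $d$, and dissipativity bounds $q$. All these maps thus have the same degree on a large ball, and this degree is $\pm1$ by Lemma 3.

The final map is $(v(0,\cdot)\times\mathrm{id})\circ\Phi$, where $\Phi=(k,G)$. Let $D$ be a closed ball containing the zeros of $v(0,\cdot)$ in its interior. The bounds just used show that $\Phi^{-1}(D\times\{0\})$ is compact. On a large ball, $\Phi$ therefore has the same degree $\ell$ at all points of the connected set $D\times\{0\}$. The product formula for the degree gives $\ell\cdot\deg v=\pm1$. Hence $\deg v=\pm1$. □

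For example, (c) holds whenever $v$ is $|u|^2u$ plus a polynomial of degree at most two in $u$ with coefficients smooth in $x$, whatever its singularities. In contrast, (d) fails for $v=u^2$ on $\mathbb C=\mathbb R^2$, although every control equation is solvable and the Jacobian is singular at only one point.

The tolerance in Eq. (6) cannot be removed in general. Take $\dot y=u^3-u$ and $y_r=\sin t$. If $u,\dot u$ were bounded and $y-y_r\to0$, Barbalat's lemma would give $u^3-u-\cos t\to0$. But while $\cos t$ rises from $-1$ to $1$, the input must pass from below $-1$ to above $1$. On the way, $u^3-u$ falls by $4/(3\sqrt3)$, which is a contradiction.

### 2.3 Further discussion: exact solution of the control equation

We now freeze $p$ and ask for zero residual. Let $P$ be an open ball of parameters centered at $0$. An *exact solver on $P$* is a dissipative family $F$ on $P\times\mathbb R^N$, with a continuous output $u=k(p,w)$, that has the following property. For each $p\in P$ and each piecewise continuous $\nu(t)\to0$, every bounded solution of

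$$\dot w=F(p,w)+\nu(t) \tag{10}$$

satisfies $h(p,k(p,w(t)))\to0$. The perturbation $\nu$ accounts, for instance, for parameters that settle only asymptotically.

A dissipative family $F=-\nabla_wV$ with $V$ smooth is an exact solver if $h(p,k)=0$ at every critical point. Indeed, the limit set of a bounded solution of Eq. (10) is internally chain transitive. Since the critical values of $V(p,\cdot)$ have empty interior by Sard's theorem, that limit set consists of critical points [19]. For $m=1$ and $\deg v=\pm1$, one can take $V=\pm\int_0^u h\,du$.

The degree argument also applies to exact solvers. Put

$$g(x,u)=(x,v(x,u)),\qquad \Phi(p,w)=(x,k,F).$$

At zeros of $F$ we have $g(x,k)=p$. The straight-line homotopy from $(p,F)$ to $(g\times\mathrm{id})\circ\Phi$ therefore has a fixed compact zero set. Suppose that $D$ is a closed ball with $g^{-1}(0)\subset\operatorname{int}D$ and $g(D)\subset P$. Then $\Phi^{-1}(D\times\{0\})$ is compact. As before, $\Phi$ has a single degree $\ell$ over $D\times\{0\}$, and

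$$\ell\cdot\deg v=\pm1 . \tag{11}$$

**Assumption 3**: $\operatorname{rank}(\partial v/\partial u)\ge m-1$ everywhere.

**Assumption 4**: For each $p$, the equation $h(p,u)=0$ has finitely many solutions.

These assumptions allow folds, cusps and swallowtails. Hence they hold for $v=v_0(x)+v_1(u)$ when $m\le3$ and $v_1$ is a generic proper map.

**Lemma 4**: Let $J$ be a smooth $m\times m$ matrix function of rank at least $m-1$ on a closed ball. For some $N$ there is a smooth invertible matrix function $M$ such that $M\operatorname{diag}(J,I_{N-m})$ is symmetric.

**Proof**: Call a complex $m\times m$ matrix $U$ a *frame* if $U^*U$ is real and invertible. Frames are products of a unitary matrix and a real positive-definite matrix, so they form a connected manifold.

The matrix $W=J+i\operatorname{cof}J$ is a frame. This is because $J^T\operatorname{cof}J=(\det J)I$, and the cofactor matrix is injective on $\ker J$. Since the ball is contractible, there is a homotopy $W_t$ of smooth frame-valued functions from $I$ to $W$.

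Put $\omega(U,U')=\operatorname{Im}(U^*U')$, so that $\omega(U',U)=-\omega(U,U')^T$. For a fine subdivision of $[0,1]$, the sequence

$$U_0=-iI,\quad W_{t_1},\quad -iW_{t_1},\quad W_{t_2},\quad -iW_{t_2},\quad\dots,\quad U_{l+1}=W$$

has every $\omega(U_j,U_{j+1})$ invertible. Multiply $U_1,U_2,\dots$ successively on the right by real invertible matrices to make $\omega(U_j,U_{j+1})=I$. Then $\omega(U_j,U_{j+1}+U_{j-1})=0$, so

$$U_{j+1}+U_{j-1}=U_jS_j$$

with $S_j$ real. Expanding $\omega(U_{j+1},U_{j+1})=0$ gives $S_j^T=S_j$. The real parts $Q_j=\operatorname{Re}U_j$ satisfy the same recursion. We have $Q_0=0$, $Q_1=I$, and $Q_{l+1}=JQ$ with $Q$ invertible.

Let $S$ be the symmetric block tridiagonal matrix with diagonal $S_1,\dots,S_l$ and off-diagonal blocks $-I$. Let $T$ be the identity with its first block column replaced by $(Q_1Q^{-1},\dots,Q_lQ^{-1})$. Then $T$ is invertible, and

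$$ST=\begin{bmatrix}0&H\\ J&*\end{bmatrix},$$

where $H$ is block triangular with diagonal blocks $-I$. Hence $ST=M_1\operatorname{diag}(J,I)$ with $M_1$ smooth and invertible. Take $M=T^TM_1$. □

**Theorem 2**: Under Assumptions 1, 3 and 4, an exact solver exists on every ball $P$ if and only if $\deg v=\pm1$. It can be taken to be a smooth gradient flow with a smooth output.

**Proof**: Necessity follows from Eq. (11) with $P$ large. For sufficiency, all objects below are defined over a slightly larger ball than $P$.

*Step 1: a field with symmetric linearization.* Apply Lemma 4 to $J=\partial v/\partial u$ on a large ball of points $(x,u)$. With $w=(u,u')\in\mathbb R^N$, put

$$Y(p,w)=M(x,u)\,\big(h(p,u),u'\big).$$

Its degree in $w$ is $\pm1$. If it is $-1$, add one coordinate to $u'$ and a diagonal entry $-1$ to $M$. As in Lemma 2, extend $Y$ smoothly outside a large ball, without new zeros, so that $Y=w$ for large $w$. Its zero set is $Z=\{h=0,\ u'=0\}$. On $Z$, the matrix $\partial_wY$ is symmetric with kernel of dimension at most one.

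*Step 2: a Lyapunov function near $Z$.* At $(p_0,w_0)\in Z$, choose orthonormal coordinates $w-w_0=(a,b)\in\mathbb R\times\mathbb R^{N-1}$ in which $\partial_wY=\operatorname{diag}(s,S)$ with $S$ invertible. Write $Y=(Y_a,Y_b)$. Solve $Y_b=0$ locally as $b=b_*(p,a)$, and set

$$f(p,a)=Y_a\big(p,a,b_*(p,a)\big),\qquad G_{\rm loc}=\int_0^af\,da+\tfrac12Y_b^TS^{-1}Y_b .$$

At $(p_0,w_0)$ we have $\partial_bY_a=0$ and $\partial_aY_b=0$. Near this point, therefore, $f=Y_a+o(1)|Y_b|$, and

$$Y\cdot\nabla_wG_{\rm loc}=fY_a+Y_b^TS^{-1}\big(Y_a\,\partial_aY_b+(\partial_bY_b)Y_b\big)=(1+o(1))|Y|^2 .$$

By Assumption 4, over a neighborhood of $p_0$ the set $Z$ lies in finitely many disjoint small balls of this kind. Extend their functions $G_{\rm loc}$ to one function that equals $|w|^2/2$ for large $w$. A partition of unity in $p$ then gives a smooth $G_0$ with $Y\cdot\nabla_wG_0>0$ for large $w$, and also near $Z$ except on $Z$ itself. Consequently

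$$\mathcal C=\{(p,w):p\in\bar P,\ Y\ne0,\ Y\cdot\nabla_wG_0\le0\}$$

is compact.

*Step 3: local scalar equations.* Since $Y$ has degree one, each $Y(p_0,\cdot)$ has a zero of nonzero index. Up to sign, this is the index at $a=0$ of the function $f(p_0,\cdot)$ from Step 2. Thus $f(p_0,\cdot)$ changes sign. After rescaling $a$ and possibly reversing the sign of $f$, we have $f(p,-1)<0<f(p,1)$ near $p_0$.

Extend $f$ smoothly beyond $[-1,1]$, without new zeros, so that $f=a$ for $|a|\ge2$. Let $u_*(p,a)$ be the $u$-component of the point on the curve $b=b_*$ with parameter $a\in[-1,1]$, extended smoothly to all $a$. We have covered $\bar P$ by open sets, each carrying a pair $(f,u_*)$ such that

$$f(p,a)=0\ \Rightarrow\ h\big(p,u_*(p,a)\big)=0 . \tag{12}$$

*Step 4: confining the other critical points.* Regard $Y$ as a field on the $(p,w)$-space. Choose finitely many flow boxes $\Sigma\times(-2,2)$, with $\Sigma$ an open disc and $Y=\partial_t$. Each is to be disjoint from $Z$ and to lie over one of the open sets of Step 3. Choose them, together with compact sets $\Sigma'\subset\Sigma$, so that the sets $\Sigma'\times[-1,1]$ cover $\mathcal C$.

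In each box we select finitely many closed discs $\Delta\times\{t_\Delta\}$ with $1<t_\Delta<2$, such that the interiors of the discs $\Delta$ cover $\Sigma'$. All selected discs can be made pairwise disjoint by treating the boxes in turn. A compact flow segment meets the earlier discs in finitely many points, because they are compact and transversal. Each point of $\Sigma'$ therefore has a disc neighborhood that misses them at some height in $(1,2)$. Take a finite subcover and perturb the heights to make them distinct.

Thicken the discs to pairwise disjoint compact slabs $D_\Delta=\Delta\times I_\Delta$, with intervals $I_\Delta\subset(1,2)$. Take smooth $\beta_\Delta\ge0$ supported in $\operatorname{int}\Delta$, whose sum in each box is at least $1$ on $\Sigma'$. Take smooth $\tau_\Delta$ compactly supported in $(-2,2)$, with $\tau_\Delta'\ge1$ on $[-1,1]$ and $\tau_\Delta'\ge0$ outside $I_\Delta$. For a large constant $\Lambda$, the function

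$$G=G_0+\Lambda\sum_\Delta\beta_\Delta\tau_\Delta$$

satisfies $Y\cdot\nabla_wG>0$ over $\bar P$, outside $Z\cup\bigcup D_\Delta$.

*Step 5: solving the equation on the slabs.* Take smooth cutoffs $\chi_\Delta(p,w)$ equal to $1$ near $D_\Delta$, with pairwise disjoint compact supports inside their flow boxes. Let $(f_\Delta,u_\Delta)$ be the pair from Step 3 belonging to that box. Add one scalar state $a$, and define

$$V=G+\epsilon\Big(\frac{a^2}2+\sum_\Delta\chi_\Delta\int_0^a\big(f_\Delta(p,s)-s\big)ds\Big),\qquad k=\Big(1-\sum_\Delta\chi_\Delta\Big)u+\sum_\Delta\chi_\Delta u_\Delta(p,a).$$

The integrals are bounded in $a$. Over $\bar P$, the gradient $\nabla_wG$ is bounded away from zero on the supports of the $\nabla_w\chi_\Delta$. For small $\epsilon>0$, every critical point of $V$ in $(w,a)$ therefore has $(p,w)\in Z\cup\bigcup D_\Delta$.

On $Z$, the output $k=u$ solves the equation. On $D_\Delta$ we have $k=u_\Delta$ and $\partial_aV=\epsilon f_\Delta$, so Eq. (12) applies at critical points. Finally, $\nabla_wV=w$ for large $w$, and $\partial_aV=\epsilon a$ for $|a|\ge2$. The negative gradient flow is thus dissipative, and it is an exact solver. □

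One might expect degree $\pm1$ alone to give exactness. It does not. Consider

$$v(x,u)=u\,(|u|^2-1+ix),\qquad u\in\mathbb C=\mathbb R^2, \tag{13}$$

where $x$ denotes a single state coordinate. This polynomial map satisfies Assumption 1 and has degree one. It satisfies Assumption 3, because $\partial_{\bar u}v=u^2$ and $\partial_uv(x,0)\ne0$. For $z\ne0$, the value $|u|^2$ solves a cubic and determines $u$. So Assumption 4 fails only at $(x,z)=(0,0)$, where the solutions are $0$ and the unit circle.

**Theorem 3**: The map (13) has no exact solver, of any dimension, on the ball $P=\{|(x,z)|<2\}$. For every $m>2$, the same holds after appending the components $v_j=u_j$, $3\le j\le m$.

**Proof**: A solver for $m>2$ restricts to one for $m=2$, so let $m=2$. Suppose that $(F,k)$ is an exact solver.

A continuous map from an open subset of $\mathbb R^{j+1}$ to $\mathbb R^j$ with compact zero set defines a class in $\pi_{j+1}(S^j)$ by the Pontryagin–Thom collapse [20]. The class is unchanged by restriction to a neighborhood of the zeros, and by homotopies with compact total zero set. It vanishes if there are no zeros. Taking a product with an identity map suspends it. We compute in two ways the class $\Theta$ of the map $(v(x,k),F)$ on

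$$\Omega=\{(p,w)\in P\times\mathbb R^N:k(p,w)\ne0\}.$$

Since $F=0$ implies $v(x,k)=z$, the zero set is $\{p=0,\ F=0,\ |k|=1\}$, which is compact.

*The class is nonzero.* On $\{u\ne0\}\subset\mathbb R^3$, the zero set of $v$ is the unit circle in the plane $x=0$, and it is a regular fiber. A nearby fiber is given by $|u|^2-1+ix=\epsilon/u$, and it links this circle once. So the class $[v]\in\pi_3(S^2)$ has Hopf invariant $\pm1$, and all its suspensions are nonzero.

The ball $D$ of radius $1.1$ satisfies $g^{-1}(0)\subset\operatorname{int}D$ and $g(D)\subset P$. By Eq. (11), $\ell=\pm1$. Restrict $\Phi$ to a relatively compact neighborhood of $\Phi^{-1}(D\times\{0\})$. For a small closed ball $D'$ about $0\in\mathbb R^N$, the image of the boundary misses $D\times D'$. Thus $\Phi$ induces a map

$$S^{N+3}\to(D\times D')/\partial(D\times D')\cong S^{N+3}$$

of degree $\ell$. Since $(v(x,k),F)=(v\times\mathrm{id})\circ\Phi$, the class $\Theta$ is represented by this map followed by the $N$-fold suspension of $[v]$. Hence $\Theta\ne0$.

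*The class is zero.* Write $F_x=F((x,0),\cdot)$, with flow $\psi_x^t$. By Lemma 3, choose a compact domain $\mathcal S$ that contains the zeros of $F_0$ in its interior and on whose boundary $F_0$ points strictly inward. Put

$$O=\{w\in\operatorname{int}\mathcal S:|k(0,w)|>1/2\}.$$

For small $\delta$, all $F_x$ with $|x|\le\delta$ point strictly inward on $\partial\mathcal S$, and $k\ne0$ on $\{|x|,|z|\le\delta\}\times\bar O$. On this set, deform $(v(x,k),F)$ linearly to $(z,F)$, and then to $(z,F_x)$ by scaling the argument $z$ of $F$. The zeros do not move. Thus $\Theta$ is, up to sign, the double suspension of the class of

$$(x,w)\mapsto F_x(w)\quad\text{on }(-\delta,\delta)\times O . \tag{14}$$

Call a *loop* a closed curve in $\mathcal S$ of positive duration, made of at most two trajectory pieces of fields $F_x$ with $|x|\le\delta$. Constant curves at equilibria are included. We claim that for small $\delta$ no loop meets $\partial O$.

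No loop meets $\partial\mathcal S$. If the claim failed, there would be $\delta_j\to0$ and loops through points $w_j$ with $|k(0,w_j)|=1/2$. We may assume that $w_j$ converges. Traverse the $j$-th loop enough times that the duration $T_j$ is at least $1$, and add the correction $(t/T_j)(w_{j+1}-w_j)$. Concatenating these curves gives a bounded solution of Eq. (10) at $p=0$ with $\nu\to0$. It has $|h|=3/8$ at every junction, which contradicts exactness. This proves the claim, and so every loop that meets $\bar O$ stays in $O$.

For $x=\pm\delta$ and $z=0$, the only solution is $u=0$, so the residual is bounded away from zero on $\bar O$. By exactness, no trajectory of $F_{\pm\delta}$ remains in $\bar O$ forever. By compactness, there is $T>0$ such that none remains there for time $T$. Now deform the map (14) through

$$\frac{\psi_x^t(w)-w}{t}\quad(0<t\le2T),\qquad\text{then}\qquad \frac{\psi_\delta^{2\theta T}\big(\psi_x^{2(1-\theta)T}(w)\big)-w}{2T}\quad(0\le\theta\le1).$$

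The first family tends to $F_x$ as $t\to0$. Every zero along the deformation gives a loop, so none has $w\in\partial O$. A zero with $x=\pm\delta$ would give a periodic trajectory of $F_{\pm\delta}$ in $O$, or a trajectory piece of $F_{\pm\delta}$ in $O$ of duration at least $T$. Both are excluded. For the same reason, the final map $(\psi_\delta^{2T}(w)-w)/(2T)$ has no zero at all. Hence $\Theta=0$, a contradiction. □

## 3 Application to aircraft trajectory control

In wind axes, the control equation of the outer-loop model in [2] reads

$$T\cos\alpha-D=z_1,\qquad \mathcal N e^{i\mu}=z_\perp,\qquad \mathcal N=L+T\sin\alpha . \tag{15}$$

Here $\alpha$, $\mu$ and $T$ are the angle of attack, the bank angle and the thrust. The lift $L$ and drag $D$ are continuous in $\alpha$. The demanded tangential and normal forces are $z_1\in\mathbb R$ and $z_\perp\in\mathbb C$. This map is periodic in $\mu$, so Assumption 1 fails. The degree argument nevertheless shows that adding controller states cannot remove the singularity at zero normal force.

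**Theorem 4**: Freeze the aircraft state and $z_1$, and let $\rho>0$. Let $F(z_\perp,w)$ be a dissipative family on $\mathbb R^N$ for $|z_\perp|\le\rho$, and let the commands $\alpha,\mu,T$ be continuous real-valued functions of $(z_\perp,w)$. Then some equilibrium with $|z_\perp|=\rho$ has $|\mathcal Ne^{i\mu}-z_\perp|\ge\rho$.

**Proof**: By Lemma 3, the map $(z_\perp,F)$ has degree $\pm1$ on the product of the disc and a large ball. Suppose that the conclusion fails. Then at each zero of $F$ over the circle $|z_\perp|=\rho$, the segment from $z_\perp$ to $\mathcal Ne^{i\mu}$ misses $0$. In particular, $\mathcal N\ne0$ there.

Deform the first component along this segment, then through $\mathcal Ne^{i(1-\theta)\mu}$ to $\mathcal N$, and then through $\mathcal N+i\theta$. No zero appears on the boundary. The final map $(\mathcal N+i,F)$ has no zeros, so its degree is $0$, a contradiction. □

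## 4 Conclusion

For smooth square plants in global normal form with a proper input map and input-to-state stable internal dynamics, one integer decides whether global feedback linearization to arbitrary positive accuracy is possible. When the degree is $\pm1$, an inverse-free gradient law with integral action is enough. For frozen parameters in a bounded set, exact solvers exist if the Jacobian loses at most one rank and the solution sets are finite. Without finiteness, they can fail to exist.

The positive results are existence theorems, and they give no estimate of the gain or of the actuator rate. The negative results concern time-invariant controllers on Euclidean state spaces that must work from every initial state. They do not cover controllers with clocks, resets or switching.
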